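# The Memory Cost of Private Continual Release

Claude

*Autonomous unpublished manuscript*

*If a statistic can be monitored in small memory, can its running value also be published privately in small memory?* For a counter it can. We prove that in general it cannot, and we determine how much memory privacy requires. Suppose that, in a stream of $T$ events, $n$ users register aliases and then switch on and off under these aliases. We want the number of users who are on, to within $n/10$. Poly-log memory suffices without privacy, and also for a single private release. For continual release with event-level $(\epsilon,\delta)$-differential privacy, the optimal memory is $\max\{T/n^2,\sqrt{T/n}\}$ bits, up to poly-log factors. Thus poly-log error requires nearly linear memory, and poly-log memory forces nearly linear error. The lower bound is unconditional and extends to mechanisms that make several passes. The upper bound holds for a broad class of statistics.

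Additional Key Words and Phrases: Differential privacy, continual observation, streaming algorithm, space lower bound

## 1. INTRODUCTION

A service that publishes a live statistic usually wants to protect the events behind it, and usually does not want to store them. The binary counter of Chan et al. [2011] and Dwork et al. [2010a] achieves both. Over $T$ time steps, its error and its memory are poly-log in $T$.

Chan et al. close their paper with two questions. They ask for a broad class of private streaming algorithms with continual output. They also ask whether some functions are easy to release once but hard to release continually.

Progress on the first question has been encouraging. A streaming algorithm with tunable accuracy for a statistic of low sensitivity can be made private for one release, with modest overhead [Blocki et al. 2023]. Continual versions are known for monotone statistics [Gogate et al. 2026] and for several statistics with linear sketches [Aamand et al. 2026; Cohen et al. 2026]. One might therefore expect that protecting a single event never costs much memory.

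We show that it can cost almost as much as storing the stream. This happens for a statistic of constant sensitivity that is easy to approximate by sampling, and that a private mechanism with enough memory can release accurately.

### 1.1. Contributions

*The alias problem.* There are $n$ users and $N$ aliases, such as device identifiers. An event either registers $d$ aliases to a user, or names an alias and switches its holder between on and off. The statistic is the number of users who are on. Following one user takes $O(d\log N)$ bits, so a small sample of users gives a good estimate.

*Optimal memory.* Our main result is the following.

**THEOREM 1.1.** *Fix $0<\epsilon\le1$. Let $N=T$ and $d=\lceil\log_2T\rceil$. Let $n$ be even with $(\log T)^C\le n\le T$, where $C$ is a sufficiently large constant, and let $T^{-O(1)}\le\delta\le 1/(20n)$. Consider $(\epsilon,\delta)$-differentially private continual mechanisms for the alias problem whose expected error is at most $n/10$ at every time. Up to factors poly-log in $T$, the least memory of such a mechanism is*
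$$\max\left\{T/n^2,\ \sqrt{T/n}\right\}.$$

Equivalently, the error $\alpha=n/10$ and the optimal memory $S$ satisfy $\alpha S\min\{\alpha,S\}\approx T$. Two aliases per user already give both extremes: if one of $\alpha$ and $S$ is poly-log, the other is at least $T/\mathrm{polylog}(T)$ (Corollary 3.4).

Table I. Memory for the alias problem with error $n/10$, omitting poly-log factors.

| Task | Memory |
|---|---|
| Continual release without privacy | $1$ |
| One private release | $1$ |
| Private continual release, $n\le T^{1/3}$ | $T/n^2$ |
| Private continual release, $n\ge T^{1/3}$ | $\sqrt{T/n}$ |

*Scope of the lower bound.* The stream is fixed in advance, and the mechanism has unlimited time and randomness. It may also read the stream several times, in which case the bound applies to the product of memory and passes (Section 3).

*Scope of the upper bound.* The matching mechanisms handle every sum over users in which each user can be followed in small memory and each event affects few users (Section 4). Theorem 1.1 therefore gives the worst-case memory for this whole class. We make no claim of computational efficiency when $n<T^{1/3}$.

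*Applications.* No general transformation can turn small-space $(1\pm\eta)$-approximation algorithms for statistics of constant sensitivity into small-space private continual mechanisms with small additive error. We also obtain lower bounds for distinct elements with aliases and for streams of bits (Section 5).

### 1.2. Related Work

*Most closely related work.* Dinur et al. [2023] gave the first separation between private and non-private space. It uses cryptographic assumptions and applies to computationally efficient algorithms. Epasto et al. [2026] proved an unconditional bound of almost $T^{1/3}$ for a version of distinct elements. Their bound is for user-level privacy, which protects all events of a user together. Ours is unconditional, needs only event-level privacy, reaches $T/\mathrm{polylog}(T)$, and is tight across the range of errors. We know of no earlier unconditional polynomial separation for event-level privacy.

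*Private continual release.* The error of the binary counter is now known to be optimal [Bairaktari et al. 2026; Harrison and Leeman 2026]. Jain et al. [2023] found statistics whose error is polynomially larger under continual release than under one release. These bounds hold regardless of memory. In our problem the desired error is attainable, and memory is the obstacle.

*Sources of the techniques.* Hiding a fingerprinting code behind per-user keys comes from traitor tracing [Dwork et al. 2009; Ullman 2013], and Dinur et al. [2023] use it for space bounds. The identity in Lemma 3.1 is a standard fingerprinting tool [Dwork et al. 2015]. Kaplan et al. [2021] replaced cryptography by the bounded storage model to separate adaptive from oblivious streaming. Our keys are sparse parities, as in Aumann et al. [2002], and we analyze them by hypercontractivity, as in Gavinsky et al. [2007]. Limiting the communication per sample is familiar from Steinhardt et al. [2016]. To obtain the full trade-off, we plant the code on a hidden half of the users. This limits the total trace that a mechanism can spread among them (Lemma 3.2).

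Our upper bound builds on private multiplicative weights [Hardt and Rothblum 2010]. Cohen et al. [2026] use a tree of learners in which a correction restarts the lower levels, adapting work on robust streaming. Their approximation factor is multiplied at each level. We use the same restart pattern with a learner whose errors only add.

## 2. PRELIMINARIES

### 2.1. Statistics and Mechanisms

A stream is a sequence $\sigma\in\mathcal X^T$ of *items*. We write $[T]=\{1,\dots,T\}$ and assume $n\le T$.

*Definition 2.1 (Population Statistic).* Each user $i\in[n]$ has a deterministic automaton with at most $2^s$ states, and a map $g_i$ from its states to $[0,1]$. All automata read the stream, and $|\mathcal X|\le2^s$. On every stream, each item changes the states of at most $\Delta$ users. The statistic $f(t)$ is the sum over $i$ of $g_i$ at the state of user $i$ after $t$ items.

Replacing one item alters the later states of at most $2\Delta$ users. Hence it changes each $f(t)$ by at most $2\Delta$.

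*Definition 2.2 (Alias Problem).* Each user holds a subset of $[N]$, initially empty, and is either on or off, initially off. There are three kinds of items.

- $\mathsf{register}(i,A)$, where $|A|=d$, removes the aliases in $A$ from their holders. It then makes $A$ the alias set of user $i$ and turns that user off.
- $\mathsf{toggle}(c)$ switches the holder of alias $c$, if there is one.
- $\bot$ does nothing.

The statistic $f(t)$ is the number of users who are on.

This is a population statistic with $s=O(\log n+d\log N)$ and $\Delta=d+1$.

*Definition 2.3 (Memory).* A mechanism with memory $S\ge1$ keeps $S$ bits between consecutive items. Its next state and its output are arbitrary functions of its state, the current item, the time, and a secret random tape. Access to the tape is free, and past outputs cannot be read back. A $P$-pass mechanism reads the stream $P$ times and writes its outputs during the last pass. A continual mechanism has $P=1$.

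### 2.2. Differential Privacy

*Definition 2.4 (Differential Privacy).* Two streams are *adjacent* if they differ in one item. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(\sigma)\in E]\le e^\epsilon\Pr[\mathcal M(\sigma')\in E]+\delta$$
for all adjacent $\sigma,\sigma'$ and all measurable $E\subseteq\mathbb R^T$. We omit $\delta$ when it is zero.

The *sensitivity* of a function is its largest change between adjacent streams.

### 2.3. Tools

**FACT 1 (LAPLACE NOISE AND THRESHOLD RUNS [Dwork and Roth 2014]).** *Adding $\mathsf{Lap}(D/\epsilon_0)$ to a query of sensitivity $D$ is $\epsilon_0$-differentially private. So is the following procedure on a sequence of such queries, called a* run. *Add $\mathsf{Lap}(2D/\epsilon_0)$ to a threshold. Add fresh $\mathsf{Lap}(4D/\epsilon_0)$ noise to each query, and stop at the first noisy query that reaches the noisy threshold. Report only which query, if any, stopped the run.*

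We say that this query *fires*.

**FACT 2 (COMPOSITION [Dwork et al. 2010b]).** *Let $\epsilon\le1$ and $0<\delta\le1/2$. An adaptive composition of $K$ mechanisms, each $\epsilon_0$-differentially private, is $(\epsilon,\delta)$-differentially private if $\epsilon_0=\epsilon/\sqrt{8K\ln(1/\delta)}$. It is $\epsilon$-differentially private if $\epsilon_0=\epsilon/K$.*

**FACT 3 (HYPERCONTRACTIVITY [O'Donnell 2014, Theorem 9.21]).** *If $q$ is a polynomial of degree at most $d$ in independent uniform signs and $B\ge2$, then $\|q\|_B\le(B-1)^{d/2}\|q\|_2$.*

For $y\in\{\pm1\}^F$ and $A\subseteq F$, put $y(A)=\prod_{c\in A}y(c)$. For nonempty $R\subseteq\{\pm1\}^F$, let $\widehat R(A)$ be the average of $y(A)$ over $y\in R$. We need the following standard consequence of Fact 3.

**LEMMA 2.5 (SHORT MESSAGES PREDICT FEW PARITIES).** *Partition $\{\pm1\}^F$ into at most $2^B$ cells, where $B\ge2$. Let $R(y)$ be the cell of a uniform point $y$, and let $A$ be an independent uniform $d$-subset of $F$. Then*
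$$\mathbb E\,\big|\widehat{R(y)}(A)\big|\le2\,(Bd/|F|)^{d/2}.$$

PROOF. Let $D=\binom{|F|}{d}\ge(|F|/d)^d$. For each cell $R$, define
$$q_R(y)=D^{-1/2}\sum_{|A|=d}\mathrm{sgn}(\widehat R(A))\,y(A),$$
with $\mathrm{sgn}(0)=1$. Then $\|q_R\|_2=1$. Averaging within each cell and applying Fact 3 gives
$$D^{1/2}\,\mathbb E\,\big|\widehat{R(y)}(A)\big|=\mathbb E\,q_{R(y)}(y)\le\Big(\sum_R\mathbb E|q_R(y)|^B\Big)^{1/B}\le2B^{d/2}.\qquad\square$$

## 3. THE MEMORY LOWER BOUND

### 3.1. Intuition

We register users under random aliases and then play $Q$ rounds. In each round, half of the users are switched according to a common random bias. Accurate outputs must be correlated with the bits of these users. We measure this by a score for each user, and the expected scores add up to $\Omega(Q)$.

Now erase one registration and leave the rest of the stream unchanged. That user's bits are still encoded in the toggles, but under an unknown set of aliases. We call this user a *ghost*. A mechanism that cannot store a round learns almost nothing about the ghost's bits, so the ghost's score is about $\sqrt Q$ at most. By privacy, the same holds when the registration is present.

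It remains to ask how many users can contribute such a score. There are only $n$ users. We show that, in effect, only $O(S)$ of them contribute when the memory is $S$. Hence $Q\lesssim\min\{n,S\}\sqrt Q$. A round needs about $n+S$ items, so a stream of length about $(n+S)\min\{n,S\}^2$ gives a contradiction.

### 3.2. Hard Streams

Let $n$ be even and $m=n/2$. Fix integers $M,Q$ with
$$2nd^2\le M\le N,\qquad n+2MQ\le T.$$
Draw the following variables, with independent randomness at each step.

1. Uniformly random pairwise disjoint $d$-subsets $A_1,\dots,A_n$ of $[M]$.
2. A uniformly random injection $u:[m]\to[n]$. The users $u(j)$ are *marked*.
3. For each $r\in[Q]$, a uniform $p_r\in[-1,1]$, and then independent signs $b_{1,r},\dots,b_{m,r}$ with mean $p_r$.
4. For each $r\in[Q]$, a vector $\chi_r\in\{\pm1\}^M$, uniform subject to $\chi_r(A_{u(j)})=b_{j,r}$ for all $j\in[m]$.

The stream begins with $\mathsf{register}(i,A_i)$ for $i=1,\dots,n$. Round $r$ then consists of two identical halves of $M$ items. The $c$-th item of each half is $\mathsf{toggle}(c)$ if $\chi_r(c)=-1$, and $\bot$ otherwise. We pad the stream with $\bot$ to length $T$.

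The *check time* $t_r$ is the end of the first half of round $r$. At that time, user $i$ is on exactly when $\chi_r(A_i)=-1$. The second half turns everyone off again.

Fix a $P$-pass mechanism with memory $S$. Let $o_r$ be its output at time $t_r$, clipped to $[0,n]$. Using fresh coins, draw a sign $a_r$ with mean $1-2o_r/n$. The *score* of the first marked user is
$$Z=\sum_{r=1}^Qa_r(b_{1,r}-p_r).$$

### 3.3. Accuracy Forces a Large Score

**LEMMA 3.1.** *Suppose that on every hard stream, the expected error at each check time is at most $n/10$. Then $\mathbb EZ\ge Q/(4n)$.*

PROOF. Fix $r$, and let $h(p)=\mathbb E[a_r\mid p_r=p]$. The bias $p_r$ affects the stream only through the signs $b_{j,r}$. Differentiating their probability $\prod_j(1+pb_{j,r})/2$ gives
$$(1-p^2)h'(p)=\mathbb E\Big[a_r\sum_j(b_{j,r}-p)\ \Big|\ p_r=p\Big].$$
Integration by parts over $[-1,1]$ yields
$$\mathbb E\Big[a_r\sum_j(b_{j,r}-p_r)\Big]=2\,\mathbb E[p_ra_r].\tag{1}$$

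Let $v_r=1-2f(t_r)/n=\frac1n\sum_i\chi_r(A_i)$. The parities of unmarked users are unbiased, so $\mathbb E[p_rv_r]=\mathbb E[p_r^2]/2=1/6$. Given the stream and $p_r$, the mean of $a_r$ is within $1/5$ of $v_r$. Since $\mathbb E|p_r|=1/2$, the right side of (1) is at least $2(1/6-1/10)>1/8$.

Sum over $r$. The $m$ marked users are symmetric, so $m\,\mathbb EZ\ge Q/8$. $\square$

### 3.4. Small Memory Hides a Marked User

We compare four experiments.

- $\mathsf{Real}$ is the experiment of Section 3.2.
- $\mathsf{Ghost}$ is the same, except that the registration of user $u(1)$ is replaced by $\bot$.
- $\mathsf{Real}_0$ and $\mathsf{Ghost}_0$ are obtained from these by dropping the constraint for $j=1$ in step 4, in every round.

In the last two experiments the signs $b_{1,r}$ are still drawn, but they do not affect the stream. Write $\mathrm{TV}$ for the total variation distance between the distributions of $Z$ in two experiments. Put
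$$B=PS+1,\qquad\rho=2\,(2Bd/M)^{d/2}.$$

**LEMMA 3.2.**
$$\mathrm{TV}(\mathsf{Ghost},\mathsf{Ghost}_0)\le2Q\rho,\qquad\mathrm{TV}(\mathsf{Real},\mathsf{Real}_0)\le\frac{2B}{n}+4Q\rho.$$

PROOF. *Conditioning.* Fix the random tape, the rounding coins, and all $p_r$ and $b_{j,r}$. For each $j\ge2$, also fix $u(j)$, the set $A_{u(j)}$, and the restrictions of all $\chi_r$ to that set. These variables have the same joint law in all four experiments, so it suffices to prove both bounds conditionally.

Let $F$ be the set of remaining aliases in $[M]$, and let $U$ be the set of remaining users. Then $|F|\ge M/2$ and $|U|=m+1$. The sets $(A_i)_{i\in U}$ are uniformly random disjoint $d$-subsets of $F$. Independently, $i^*=u(1)$ is uniform in $U$. Write $A^*=A_{i^*}$.

Let $y_r$ be the restriction of $\chi_r$ to $F$. Given the sets and $i^*$, the vectors $y_r$ are independent. In the experiments with subscript $0$ they are uniform. In the other two, $y_r$ has density $1+b_{1,r}\,y_r(A^*)$ with respect to the uniform distribution.

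Let $\mu$ be the uniform distribution on $d$-subsets of $F$. A set drawn from $\mu$ meets a given union of at most $m$ alias sets with probability at most $md^2/|F|\le1/2$. Consequently:

> (∗) For $i\in U$, given any collection of the other sets, the law of $A_i$ is at most $2\mu$ pointwise.

*The transcript.* Give the registrations to player $0$ and $y_r$ to player $r$. The players simulate the mechanism, announcing its memory at the end of their parts of each pass. Player $Q$ also handles the padding. In the last pass, player $r\ge1$ announces $a_r$ as well. This is a deterministic protocol in which each player announces at most $B$ bits in total. Its transcript $\Pi$ determines $Z$.

The inputs that produce a given transcript form a product set $R_0\times R_1\times\dots\times R_Q$. If all inputs but that of player $r$ are fixed, the transcript is determined by the announcements of player $r$. At most $2^B$ transcripts can then occur, and their sets $R_r$ partition that player's inputs.

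For each transcript, define
$$\varphi_\Pi(A)=\min\Big\{1,\ \sum_{r=1}^Q|\widehat{R_r}(A)|\Big\},$$
and let $\mu(\varphi_\Pi)$ be its mean under $\mu$. Let $\mathbb E_0$ denote expectation in either experiment with subscript $0$. Applying Lemma 2.5 to each $y_r$, with the other inputs fixed, gives
$$\mathbb E_0\,\mu(\varphi_\Pi)\le Q\rho.\tag{2}$$

Consider the joint law of the sets, $i^*$ and $\Pi$. Restoring the dropped constraints multiplies its probabilities by $\prod_r(1+b_{1,r}\widehat{R_r}(A^*))$. This product is nonnegative and at least $1-\sum_r|\widehat{R_r}(A^*)|$. For either pair of experiments, therefore,
$$\mathrm{TV}\le\mathbb E_0\Big(1-\prod_r\big(1+b_{1,r}\widehat{R_r}(A^*)\big)\Big)_+\le\mathbb E_0\,\varphi_\Pi(A^*).\tag{3}$$

*The ghost experiments.* In $\mathsf{Ghost}_0$, the transcript is determined by $i^*$, the sets other than $A^*$, and the independent vectors $y_r$. By (∗) and (2), the right side of (3) is at most $2\,\mathbb E_0\,\mu(\varphi_\Pi)\le2Q\rho$.

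*The real experiments.* In $\mathsf{Real}_0$, the index $i^*$ is independent of the sets and the transcript. Hence
$$\mathbb E_0\,\varphi_\Pi(A^*)=\frac1{|U|}\,\mathbb E_0\sum_{i\in U}\varphi_\Pi(A_i).\tag{4}$$
For a fixed transcript $\pi$, define
$$Y_\pi=\sum_{i\in U}\varphi_\pi(A_i)-4|U|\,\mu(\varphi_\pi).$$
Expose the sets one at a time. Since $e^x\le1+2x$ on $[0,1]$, property (∗) bounds each conditional expectation of $e^{\varphi_\pi(A_i)}$ by $e^{4\mu(\varphi_\pi)}$. Thus $\mathbb E\,e^{Y_\pi}\le1$.

Now fix $y_1,\dots,y_Q$, which are independent of the sets. At most $2^B$ transcripts remain possible. Summing over these and using Jensen's inequality,
$$\exp(\mathbb E\,Y_\Pi)\le\mathbb E\,e^{Y_\Pi}\le\sum_\pi\mathbb E\,e^{Y_\pi}\le2^B.$$
So $\mathbb E_0Y_\Pi\le B$. By (2), the right side of (4) is at most $B/|U|+4Q\rho$, and $|U|\ge n/2$. $\square$

### 3.5. The Trade-off

**THEOREM 3.3 (LOWER BOUND).** *Let $n$ be even, $\epsilon\ge0$ and $\delta\le1/(20n)$. Define*
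$$B=PS+1,\qquad\kappa=\min\{n,B\},\qquad\Lambda=\epsilon+\ln(400n),$$
$$Q=\lceil8192\,\kappa^2\Lambda\rceil,\qquad M=\Big\lceil2d\max\big\{nd,\ B(200e^\epsilon nQ)^{2/d}\big\}\Big\rceil.$$
*Suppose $N\ge M$ and $T\ge n+2MQ$. Then every $(\epsilon,\delta)$-differentially private $P$-pass mechanism with memory $S$ has expected error greater than $n/10$ at some check time of some hard stream.*

PROOF. Suppose not. Put $\theta=\sqrt{2Q\Lambda}$ and $\tau=2e^{-\Lambda}$. The parameters satisfy
$$\theta\le\frac{Q}{64\kappa},\qquad\tau=\frac{e^{-\epsilon}}{200n},\qquad\rho\le\frac{e^{-\epsilon}}{100nQ}.$$

In $\mathsf{Real}_0$ and $\mathsf{Ghost}_0$, condition on all $a_r$ and $p_r$. The terms of $Z$ are then independent and have mean zero, and each lies in an interval of length $2$. Thus $\mathbb E_0Z=0$, and Hoeffding's inequality gives $\Pr_0[|Z|>\theta]\le\tau$.

The experiments $\mathsf{Real}$ and $\mathsf{Ghost}$ can be coupled so that their streams are adjacent and all the variables in steps 1–4 agree. Privacy and Lemma 3.2 give
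$$\Pr_{\mathsf{Real}}[|Z|>\theta]\le e^\epsilon(\tau+2Q\rho)+\delta.\tag{5}$$

Let $\bar Z$ be $Z$ clipped to $[-\theta,\theta]$. Since $|Z|\le2Q$, we have $\mathbb E_0\bar Z\le2Q\tau$. A total variation distance is at most $1$, so Lemma 3.2 also gives $\mathrm{TV}(\mathsf{Real},\mathsf{Real}_0)\le2\kappa/n+4Q\rho$. Therefore
$$\mathbb E_{\mathsf{Real}}\bar Z\le2Q\tau+2\theta\,(2\kappa/n+4Q\rho).\tag{6}$$

Finally, $\mathbb EZ\le\mathbb E\bar Z+2Q\Pr[|Z|>\theta]$. Combine this with (5), (6) and Lemma 3.1, and multiply by $n/Q$:
$$\begin{aligned}\frac14&\le\frac{4\kappa\theta}{Q}+8n\theta\rho+2n(1+e^\epsilon)\tau+4e^\epsilon nQ\rho+2n\delta\\&\le\frac1{16}+\frac1{800}+\frac1{50}+\frac1{25}+\frac1{10}<\frac14.\end{aligned}$$
This is a contradiction. $\square$

**COROLLARY 3.4.** *Let $N=T$, let $n$ be even, and let $\epsilon\le1$ and $\delta\le1/(20n)$. Suppose an $(\epsilon,\delta)$-differentially private continual mechanism for the alias problem has memory $S$ and expected error at most $n/10$ at every time.*

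1. *If $d=2$, then $nS\min\{n,S\}^4=\Omega(T/\log^2T)$.*
2. *If $d=\lceil\log_2T\rceil$, then $nS\min\{n,S\}=\Omega(T/\log^3T)$.*

*For $P$ passes, both statements hold with $PS$ in place of $S$.*

PROOF. Since $N=T$, Theorem 3.3 forces $T<n+2MQ$. Here $Q=O(\kappa^2\log T)$ and $B\le2PS$.

For $d=2$ we have $M=O(nBQ)$, which gives the first claim. For $d=\lceil\log_2T\rceil$ we have $(200e^\epsilon nQ)^{2/d}=O(1)$, so $M=O((n+B)\log^2T)$. The second claim follows from $(n+B)\kappa\le2nB$. $\square$

Bounding $\min\{n,S\}$ first by $n$ and then by $S$ gives the lower bound of Theorem 1.1.

*Remark 3.5.* The proof uses privacy only for the $n$ registrations. It therefore applies even to a static private database followed by a stream of public queries.

## 4. MATCHING MECHANISMS

Fix a population statistic, a target error $\eta n$, a failure probability $\beta$, and privacy parameters $\epsilon\le1$ and $\delta\le1/2$. In this section, $\widetilde O$ hides factors polynomial in $s$, $\Delta$, $1/\eta$, $1/\epsilon$, $\log(T/\beta)$ and, when $\delta>0$, $\log(1/\delta)$.

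### 4.1. Sampling Mechanism

Choose $m\le n$ users uniformly without replacement and simulate them. At each of $K$ prescribed times, add $\mathsf{Lap}(2\Delta/\epsilon_0)$ to their total, multiply by $n/m$, and release the result clipped to $[0,n]$. Take $\epsilon_0$ from Fact 2.

This mechanism is private for every fixed sample. By Hoeffding's inequality and the Laplace tail bound, all releases have error at most $\eta n/2$ with probability $1-\beta$, for a suitable
$$m=O\Big(\Big(\frac1{\eta^2}+\frac{\Delta}{\eta\epsilon_0}\Big)\log\frac{2K}\beta\Big).$$
Omitting the noise gives the first row of Table I, and taking $K=1$ gives the second.

For continual release, refresh the output every $\lceil\eta n/(2\Delta)\rceil$ steps. The statistic moves by at most $\eta n/2$ while an output is being repeated, and $K=\widetilde O(T/n)$. This proves the following.

**THEOREM 4.1.** *The Sampling Mechanism is $(\epsilon,\delta)$-differentially private and, with probability $1-\beta$, has error at most $\eta n$ at all times. Its sample size and memory are $\widetilde O(\sqrt{T/n})$ for $\delta>0$, and $\widetilde O(T/n)$ for $\delta=0$. It applies whenever this sample size is at most $n$.*

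### 4.2. Intuition

When $n<T^{1/3}$, even the whole population is too small for the Sampling Mechanism. We then store a block of recent items and learn a hypothesis about the users' states at the start of the block. A private test compares the hypothesis with the truth, and only a few corrections are needed per block.

The predictions of this learner still depend on the private items in its block. We therefore teach them to a second learner with blocks half as long, and so on. The last learner sees no items, so its predictions can be published. Each learner is restarted whenever the learner above it changes. It thus always imitates one fixed hypothesis, and errors only add across levels.

### 4.3. Learning Mechanism

Let $\Omega$ be the set of pairs $(i,\omega)$, where $\omega$ is a state of user $i$. A prefix $w\in\mathcal X^a$ determines the distribution $\nu_w$ on $\Omega$ of a uniform user and its state. Let $\mathcal K_a$ be the convex hull of all these distributions. It does not depend on the actual stream.

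There are two *tests* at time $t$, denoted $(t,+)$ and $(t,-)$. For $a\le t$ and $\nu\in\mathcal K_a$, draw $(i,\omega)$ from $\nu$ and run user $i$ from $\omega$ on items $a+1,\dots,t$. Let $G^a_{(t,+)}(\nu)$ be the expected value of $g_i$ at the end, and let $G^a_{(t,-)}=1-G^a_{(t,+)}$. Two properties will be used.

- **(P1)** $G^a_{(t,\pm)}(\nu)$ depends only on items $a+1,\dots,t$, and has sensitivity at most $2\Delta/n$. For $\nu=\nu_w$ this is the sensitivity bound for $f/n$, and the general case follows by linearity.
- **(P2)** For $a\le a'$ and $\nu\in\mathcal K_a$, some $\nu'\in\mathcal K_{a'}$ satisfies $G^{a'}_q(\nu')=G^a_q(\nu)$ for all tests $q$ at times at least $a'$. We obtain it by advancing $\nu$ through items $a+1,\dots,a'$.

The number of levels is $L\le L^*=\lceil\log_2T\rceil+1$, to be chosen later. Put
$$H=2^{L-1},\qquad\gamma=\frac{\eta}{5L^*},\qquad k=\Big\lfloor\frac{\ln|\Omega|}{8\gamma^2}\Big\rfloor+1.$$

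A *learner* consists of a start time $a$ and a list $J$ of at most $k$ tests. Define
$$\Phi_J(\nu)=\frac{\mathrm{KL}(\nu\,\|\,\mathrm{uniform})}{8\gamma}+\sum_{q\in J}G^a_q(\nu),\qquad W(J)=\min_{\nu\in\mathcal K_a}\Phi_J(\nu).$$
Its *hypothesis* is the minimizer $\nu^*$. Its *prediction* for a test $q$ is
$$V(q)=W(J+q)-W(J),$$
where $J+q$ is $J$ with $q$ appended.

**LEMMA 4.2.** *For fixed $a$, $J$ and $q$, the prediction $V(q)$ has sensitivity at most $(2k+1)\cdot2\Delta/n$. Moreover,*
$$G^a_q(\nu^*)-\gamma\le V(q)\le G^a_q(\nu^*).$$

PROOF. By (P1), $W(J)$ has sensitivity at most $|J|\cdot2\Delta/n$. The same argument applies to $J+q$, which gives the first claim. Evaluating $\Phi_{J+q}$ at $\nu^*$ gives the upper bound.

For the lower bound, let $\nu\in\mathcal K_a$ and $z=\|\nu-\nu^*\|_1/2$. By Pinsker's inequality, KL divergence is $1$-strongly convex in $\ell_1$, so $\Phi_J(\nu)\ge W(J)+z^2/(4\gamma)$. Also $G^a_q(\nu)\ge G^a_q(\nu^*)-z$. Add these inequalities and use $z^2/(4\gamma)-z\ge-\gamma$. $\square$

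Each level $\ell\in[L]$ has a current learner, with predictions $V_\ell$. Level $0$ is the truth: $V_0(t,+)=f(t)/n$ and $V_0(t,-)=1-f(t)/n$. We regard it as a learner with start time $0$ whose hypothesis is the unique point of $\mathcal K_0$. The learner at level $\ell-1$ is the *parent* of the learner at level $\ell$.

All runs have threshold $3\gamma$ and sensitivity parameter $D=12k\Delta/n$. Their parameter $\epsilon_0$ is given by Fact 2 with
$$K=k\,\big(T/H+1+L(k+2)\big).$$

**Algorithm 1: Learning Mechanism**

```
Input: A stream σ of length T.
Output: At each time t, an estimate of f(t).
Initialization: Each level 1,...,L has a learner with start time 0,
    an empty list, and a fresh run.
for t ← 1 to T do
    Update the states of all n users, and store the last H items.
    changed ← false
    for ℓ ← 1 to L do
        if changed or 2^(L−ℓ) divides t then
            Replace the learner at level ℓ by one with start time t,
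            an empty list, and a fresh run.
        while the list at level ℓ has fewer than k tests do
            Submit V_ℓ(q) − V_(ℓ−1)(q) to the run at level ℓ,
            for q = (t,+) and, unless that fires, for q = (t,−).
            if neither fires then exit the while loop
            Append the test that fired to the list; open a fresh run.
            changed ← true
    Output n · G^t_(t,+)(ν*), where ν* is the hypothesis at level L.
```

Every change to a learner restarts all levels below it. Hence all tests of a given learner are made against one parent with one fixed list.

**THEOREM 4.3 (DIFFERENTIAL PRIVACY).** *The Learning Mechanism is $(\epsilon,\delta)$-differentially private.*

PROOF. The outcomes of the runs determine all start times and lists. At time $t$, the learner at level $L$ has start time $t$, so the output is a function of these outcomes. It suffices to prove that the outcomes are private.

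No level is influenced by the levels below it. We may therefore generate the runs level by level, and chronologically within a level. In this order, the query sequence of each run is determined by earlier outcomes. By Lemma 4.2, its queries have sensitivity at most $(4k+2)\cdot2\Delta/n\le D$. So each run is $\epsilon_0$-differentially private.

Fix adjacent streams that differ at time $t^*$. Call a learner *exposed* if $a<t^*\le e$, where $a$ is its start time and $e$ is the last time at which it is used. At each level these intervals $(a,e]$ are disjoint, so at most one learner is exposed. Call a run *charged* if it is at level $1$, or if the parent of its learner is exposed. Earlier outcomes determine whether a run is charged.

If a run is not charged, then by (P1) neither prediction in its queries depends on item $t^*$. It has the same conditional distribution on both streams.

Level $1$ has at most $T/H+1$ learners. A learner at a level $\ell\ge1$ has at most $k+2$ children: one at its start, at most one at the midpoint of its block, and at most one per firing. Each learner uses at most $k$ runs. Thus at most $K$ runs are charged.

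An analyst who knows both streams can simulate the uncharged runs. Fact 2, applied to the charged runs, completes the proof. $\square$

**THEOREM 4.4 (UTILITY).** *Suppose that*
$$n\epsilon_0\ge\frac{96k\Delta}{\gamma}\ln\frac{6kLT}{\beta}.\tag{7}$$
*Then, with probability at least $1-\beta$, the Learning Mechanism has error at most $\eta n$ at all times.*

PROOF. At most $6kLT$ Laplace variables are used. By (7), all of them are at most $\gamma/2$ in absolute value with probability at least $1-\beta$. Assume this event. A query that fires then has value at least $2\gamma$, and one that does not fire has value at most $4\gamma$.Consider a learner at level $\ell$ with start time $a$ and list $J$. Advance its parent's fixed hypothesis to $\nu'\in\mathcal K_a$ using (P2). By Lemma 4.2, or directly if $\ell=1$, each test $q\in J$ satisfied
$$V_\ell(q)\ge V_{\ell-1}(q)+2\gamma\ge G^a_q(\nu')+\gamma$$
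when it fired. The left sides telescope to $W(J)-W(\emptyset)$, and $W(\emptyset)\ge0$. Therefore
$$|J|\gamma+\sum_{q\in J}G^a_q(\nu')\le W(J)\le\frac{\ln|\Omega|}{8\gamma}+\sum_{q\in J}G^a_q(\nu').$$
So $|J|<k$, and every while loop ends with both tests failing to fire.

At the end of time $t$ we thus have $V_L(q)\le V_0(q)+4L\gamma$ for both current tests. Lemma 4.2 gives $G^t_q(\nu^*)\le V_0(q)+(4L+1)\gamma$. The two tests are complementary, so the error is at most $(4L+1)\gamma n\le\eta n$. $\square$

*Memory.* The mechanism stores $n$ user states, $H$ items, and $L$ learners with their runs. Every learner below level $0$ started within the last $H$ steps, so this is enough to compute all predictions. The memory is $\widetilde O(n+H)$.

**COROLLARY 4.5.** *There is $n_0=\widetilde O(1)$ such that every population statistic with $n\ge n_0$ has an $(\epsilon,\delta)$-differentially private continual mechanism that, with probability $1-\beta$, has error at most $\eta n$ at all times. Its memory is*
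$$\widetilde O\big(\max\{T/n^2,\sqrt{T/n}\}\big)\ \text{ if }\delta>0,\qquad\widetilde O(T/n)\ \text{ if }\delta=0.$$

PROOF. Use the Sampling Mechanism if it applies. Otherwise its required sample size exceeds $n$. This means that $n=\widetilde O(T/n^2)$ for $\delta>0$, and $n=\widetilde O(T/n)$ for $\delta=0$.

For $\delta>0$, condition (7) follows from $n^2\ge C_0(T/H+1)$, for some $C_0=\widetilde O(1)$ independent of $H$. If $n^2\ge2C_0$, let $H\ge1$ be the least power of two that is at least $2C_0T/n^2$. Then $L\le L^*$ and (7) holds. The memory is $\widetilde O(n+H)=\widetilde O(T/n^2)$.

For $\delta=0$, the same argument applies with $n$ in place of $n^2$. $\square$

All outputs lie in $[0,n]$. Taking $\eta=\beta=1/20$ gives expected error at most $n/10$, which completes the proof of Theorem 1.1.

## 5. APPLICATIONS

### 5.1. No General Transformation Preserves Memory

The transformation of Gogate et al. [2026] allows both multiplicative and additive error, and assumes that the statistic is monotone. The next result shows that this assumption cannot simply be dropped.

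Take the alias problem with $d=2$ and with $T$ users and $T$ aliases. Let $f^+(t)$ be $f(t)$ plus the number of registration items seen so far.

**COROLLARY 5.1.** *The statistic $f^+$ has sensitivity at most $7$. Without privacy, $O(\eta^{-2}\log^2T)$ bits suffice to approximate it within a factor $1\pm\eta$ at all times, with high probability.*

*Let $\alpha\ge1$, and suppose that a $(1,1/(20T))$-differentially private continual mechanism with memory $S$ has, at each time, error at most $f^+(t)/50+\alpha$ with probability at least $49/50$. Then*
$$\alpha S\min\{\alpha,S\}^4=\Omega(T/\log^2T).$$

PROOF. The sensitivity is at most $2\Delta+1=7$.

Without privacy, count the registrations exactly and keep $O(\eta^{-2}\log T)$ independent reservoir samples of them. Follow the user of each sample until that user registers again, and count the sample as off from then on. The fraction of samples that are on is an unbiased estimate of $f(t)$ divided by the number of registrations. Hoeffding's inequality gives the claim.

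For the lower bound, let $n$ be the least even integer with $n\ge25\alpha$. The claim is trivial if $n>T$. Otherwise use the hard streams on $n$ users. At their check times, $f^+=n+f\le2n$. Subtracting $n$ from the output and clipping to $[0,n]$ gives expected error at most $2n/50+n/25+n/50=n/10$. Apply Theorem 3.3 as in Corollary 3.4. $\square$

### 5.2. Distinct Elements with Aliases

Replace toggles by items $(c,\pm1)$ that add $\pm1$ to the balance of the holder of alias $c$. Let registration reset the balance to zero, and count the users with nonzero balance. This is the turnstile distinct elements problem, except that identities are declared in the stream.

Part 1 of Corollary 3.4 holds for this problem with two aliases per user. Send $(c,\chi_r(c))$ in the first half of round $r$, and $(c,-\chi_r(c))$ in the second. At the check time, user $i$ has nonzero balance exactly when $\chi_r(A_i)=1$. The count is $n-f(t_r)$, and the rest of the proof is unchanged.

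### 5.3. Streams of Bits

The separation also holds in the original model of Chan et al. [2011], where the input is a stream of bits and privacy protects one bit. For $d=2$ and $N=T$, encode each item by $b=O(\log T)$ bits, and read invalid codes as $\bot$. Let the statistic be the value of $f$ after the last complete item. Its sensitivity is at most $6$.

For $\epsilon\le1$, an $\epsilon$-differentially private mechanism on these bits is $b\epsilon$-differentially private on items. Since $e^{b\epsilon}=T^{O(\epsilon)}$, Theorem 3.3 shows that expected error $n/10$ requires
$$nS\min\{n,S\}^4=\Omega\big(T^{1-O(\epsilon)}/\log^2T\big).$$

## 6. CONCLUSION AND OPEN PROBLEMS

A statistic can be cheap to monitor and cheap to release privately once, and yet require nearly linear memory to release privately over time. For population statistics with poly-log state size and sensitivity, the worst-case memory under approximate differential privacy is $\max\{T/n^2,\sqrt{T/n}\}$, up to poly-log factors.

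For pure differential privacy, our bounds agree at the two extremes, but in between the upper bound is only $\widetilde O(T/n)$. The exact trade-off is also open for two aliases per user. Finally, it would be useful to know for which statistics the memory bound of Corollary 4.5 can be attained with fast updates.

## REFERENCES

AAMAND, A., CHEN, J. Y., AND SILWAL, S. 2026. Skirting additive error barriers for private turnstile streams. arXiv:2602.10360.

AUMANN, Y., DING, Y. Z., AND RABIN, M. O. 2002. Everlasting security in the bounded storage model. *IEEE Transactions on Information Theory 48,* 6.

BAIRAKTARI, K., DAHL, M. E., AND LARSEN, K. G. 2026. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

BLOCKI, J., GRIGORESCU, E., MUKHERJEE, T., AND ZHOU, S. 2023. How to make your approximation algorithm private. In *APPROX/RANDOM*.

CHAN, T-H. H., SHI, E., AND SONG, D. 2011. Private and continual release of statistics. *ACM Transactions on Information and System Security 14,* 3.

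COHEN, E., GRIBELYUK, E., MANURANGSI, P., AND STEMMER, U. 2026. Private and robust algorithms on turnstile streams. arXiv:2612.36327.

DINUR, I., STEMMER, U., WOODRUFF, D. P., AND ZHOU, S. 2023. On differential privacy and adaptive data analysis with bounded space. In *EUROCRYPT*.

DWORK, C., NAOR, M., PITASSI, T., AND ROTHBLUM, G. N. 2010a. Differential privacy under continual observation. In *STOC*.

DWORK, C., NAOR, M., REINGOLD, O., ROTHBLUM, G. N., AND VADHAN, S. 2009. On the complexity of differentially private data release: efficient algorithms and hardness results. In *STOC*.

DWORK, C. AND ROTH, A. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science 9,* 3–4.

DWORK, C., ROTHBLUM, G. N., AND VADHAN, S. 2010b. Boosting and differential privacy. In *FOCS*.

DWORK, C., SMITH, A., STEINKE, T., ULLMAN, J., AND VADHAN, S. 2015. Robust traceability from trace amounts. In *FOCS*.

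EPASTO, A., LYU, X., AND MANURANGSI, P. 2026. Keeping a secret requires a good memory: space lower-bounds for private algorithms. arXiv:2602.12209.

GAVINSKY, D., KEMPE, J., KERENIDIS, I., RAZ, R., AND DE WOLF, R. 2007. Exponential separations for one-way quantum communication complexity, with applications to cryptography. In *STOC*.

GOGATE, N., TOMASHEVSKY, K., AND ZHOU, S. 2026. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229.

HARDT, M. AND ROTHBLUM, G. N. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*.

HARRISON, C. AND LEEMAN, E. 2026. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

JAIN, P., RASKHODNIKOVA, S., SIVAKUMAR, S., AND SMITH, A. 2023. The price of differential privacy under continual observation. In *ICML*.

KAPLAN, H., MANSOUR, Y., NISSIM, K., AND STEMMER, U. 2021. Separating adaptive streaming from oblivious streaming using the bounded storage model. In *CRYPTO*.

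O'DONNELL, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

STEINHARDT, J., VALIANT, G., AND WAGER, S. 2016. Memory, communication, and statistical queries. In *COLT*.

ULLMAN, J. 2013. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In *STOC*.
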